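# Order-Optimal Cruise Control of Vehicular Platoons with Partial Nudging under Bounded Sensor Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ vehicles on an open road, subject to speed and acceleration limits and to bounded worst-case errors in range, speed and actuation. No absolute positions are measured. Some vehicles may react to those behind them (nudging), but at an arbitrary set of positions, called cuts, no information travels from back to front. For every set of cuts we determine, up to constant factors, the least bound on the gaps that a safe causal controller can guarantee. It equals $\ln 2n$ plus an explicit combinatorial index of the set. We assume that the leader's speed stays a distance $\mu$ from zero and from the speed limit, that $2K\rho<\mu<2(K+1)\rho$, where $K\ge1$ is an integer and $\rho$ bounds the speed error, and that $\rho^2$ is at most the product of the other two error bounds. With fewer than $K$ cuts the optimal order is $\ln n$. It becomes $n^{1/K}$ with $K$ badly placed cuts, or with any fixed positive fraction of cuts, however placed. The lower bounds allow all communication compatible with the cuts. A static on-board controller attains them and, in error-free operation, preserves a prescribed fundamental diagram of limited slope.

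## 1. Introduction

An adaptive cruise controller should prevent collisions, respect the speed and acceleration limits, and keep a platoon together regardless of its length. Karafyllis, Theodosis and Papageorgiou [1] designed a nonlinear predecessor-following law that is safe and string stable and has a selectable fundamental diagram. Later safe designs include [2], [3]. The analysis in [1] assumes exact measurements. It leaves open the effects of delays and of *nudging*, that is, of letting a vehicle respond to the traffic behind it (see also [4]). This raises two questions. Can nudging achieve something that no look-ahead controller can? If so, how many of the vehicles must take part?

Limits on the performance of long platoons are well understood for many classes of linear controllers, see [5], [6], [7], [8]. Bounds independent of the length are obtained in [9] with a common reference and leader information. Farnam and Sarlette [10] proved that such bounds are impossible for identical, possibly nonlinear, discrete-time controllers that use local relative measurements only. These results concern particular classes of controllers and do not give the optimum over all of them.

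The work closest to ours belongs to distributed computing. In gradient clock synchronization, drifting clocks must stay close to their neighbors by using inexact measurements of their offsets. Fan and Lynch [11] showed that the offset between neighbors must grow with the size of the network. Lenzen, Locher and Wattenhofer [12] proved that the optimal growth is logarithmic; see also [13], [14]. Positions, gaps and speedometer errors correspond to clock values, offsets and drifts. The links in these works are two-way, which corresponds to a platoon in which every vehicle nudges. Our logarithmic lower bound and the basic step of Lemma 4 are adaptations of their arguments.

We solve the problem, up to constant factors, for every mixture of one-way and two-way links. Under the assumptions of Section 2, the results are the following.

1. The least achievable bound on the gaps has order $\ln 2n+\Lambda$, where $\Lambda$ is an explicit index of the positions at which backward information is interrupted.
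2. Nudging can reduce this bound from a power of $n$ to a logarithm. The improvement in order is lost at every fixed penetration rate below 100%, whatever the ordering of the vehicles.
3. A static modification of the controller of [1] attains the optimal order. Memory and further communication improve the constants at most, unless they remove an interruption.

Section 2 describes the model and the requirements. Section 3 contains the main theorem and the lower bounds, and Section 4 contains the controller. Mixed fleets are discussed in Section 5. The proofs are collected in Section 6, and Section 7 concludes.

**Notation.**

* $x^+=\max(x,0)$ and $\operatorname{sat}_A(x)=\max(-A,\min(x,A))$.
* Distances in $\mathbb R^2$ refer to the maximum norm.
* For vehicle indices, $[i,j]$ denotes $\{i,\dots,j\}$.
* $X\asymp Y$ means that $X/Y$ lies between two positive constants that depend neither on $n$ nor on the set of cuts.

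## 2. Motivation

We add errors to the open-road model of [1]:

$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=u_i+d_i,\qquad i=1,\dots,n. \tag{2.1}$$

Here $s_i$ is the back-to-back distance (gap) between vehicles $i-1$ and $i$, $v_i$ is the speed and $u_i$ is the control input. The available readings are $\hat s_i=s_i+e_i$ and $\hat v_i=v_i+r_i$, with $\hat v_0=v_0$. The errors are arbitrary piecewise continuous functions with

$$|e_i(t)|\le\varepsilon,\qquad |r_i(t)|\le\rho,\qquad |d_i(t)|\le d. \tag{2.2}$$

The speed of the leader is any $C^1$ function with

$$\mu\le v_0(t)\le \bar v:=v_{\max}-\mu . \tag{2.3}$$

Let $a$ be the minimum allowable gap and $A$ the acceleration limit. The positive constants $a,A,v_{\max},\mu,\varepsilon,\rho,d$ are called the *data*. We assume throughout that, for some integer $K\ge1$,

$$2K\rho<\mu<2(K+1)\rho,\qquad \mu<v_{\max}/2,\qquad d<A,\qquad \rho^2\le\varepsilon d. \tag{2.4}$$

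Thus $K$ counts how many times the uncertainty interval of the speedometer fits into the speed reserve $\mu$. The last inequality says that the disturbance can change a speed by $2\rho$ before the range sensor is certain to notice. It is used only for the lower bounds.

The information structure is described by a set $\mathcal C\subseteq[1,n-1]$ of *cuts*. A *controller with cuts $\mathcal C$* consists of an initial state and of causal maps that compute $u_1,\dots,u_n$ from the readings, subject to one restriction:

*For every $j\in\mathcal C$, the inputs $u_1,\dots,u_j$ do not depend on the readings $\hat s_p,\hat v_p$ with $p>j$.*

The maps may be nonlinear, time-varying and different for each vehicle. They may have unlimited memory and may know $n$, $\mathcal C$ and the whole function $v_0$. We ask only for well-posedness: for every $j\in\mathcal C\cup\{n\}$ and all signals satisfying (2.2), (2.3), the closed-loop equations of the first $j$ vehicles have exactly one solution on each interval $[0,T]$. A closed-loop solution is called a *run*.

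In a platoon without communication, the cuts are the vehicles that have no rear sensor. The case $\mathcal C=[1,n-1]$ contains predecessor following and all cooperative schemes that use only data from vehicles ahead. The case $\mathcal C=\emptyset$ contains centralized control.

We impose the safety and technical requirements of [1] on every run, together with a bound on the gaps.

**1) Safe Operation Requirement:** *$s_i(t)>a$ and $0<v_i(t)<v_{\max}$ for all $i$ and $t\ge0$.*

**2) Technical Requirement:** *$|u_i(t)|\le A$ for all $i$ and $t\ge0$.*

**3) Cohesion Requirement with bound $S$:** *$s_i(t)\le S$ for all $i$ and $t\ge0$.*

Without the third requirement, the platoon would be free to disperse. We denote by $S(n,\mathcal C)$ the infimum of all $S$ for which some controller with cuts $\mathcal C$ meets the three requirements.

## 3. The Optimal Spacing of a Mixed Platoon

Given $K$ cuts $j_1<\dots<j_K$, set $j_0=0$, $M_k=j_k-j_{k-1}$ for $k=1,\dots,K$, and $M_{K+1}=1$. Define

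$$\Lambda(\mathcal C)=\max_{j_1<\dots<j_K\ \text{in}\ \mathcal C}\ \min\left\{\frac{M_1}{M_2},\frac{M_2}{M_3},\dots,\frac{M_K}{M_{K+1}}\right\}, \tag{3.1}$$

with $\Lambda(\mathcal C)=0$ when there are fewer than $K$ cuts. The product of the $K$ ratios is $M_1$, so $\Lambda(\mathcal C)\le n^{1/K}$.

**Theorem 1 (Optimal Spacing):** *Suppose that (2.4) holds. There exist constants $c,C>0$, depending only on the data, such that for every $n\ge1$ and every $\mathcal C\subseteq[1,n-1]$,*

$$c\,\big(\ln 2n+\Lambda(\mathcal C)\big)\le S(n,\mathcal C)\le C\,\big(\ln 2n+\Lambda(\mathcal C)\big). \tag{3.2}$$

The left inequality follows from two explicit estimates. Neither needs a maneuvering leader or an acceleration limit.

**Theorem 2 (Limits of Every Controller):** *Suppose that (2.4) holds and that a controller with cuts $\mathcal C$ meets Requirements 1 and 3 on all runs with $v_0\equiv\bar v$. Then, with $B=\lceil 4v_{\max}/\rho\rceil$,*

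$$S\ge a+\frac{\varepsilon}{2}\lfloor\log_B n\rfloor. \tag{3.3}$$

*If $\Lambda(\mathcal C)\ge4$, then also*

$$\frac{\rho S}{\varepsilon}+v_{\max}+4\rho\ \ge\ \Big(2\rho-\frac{\mu}{K+1}\Big)\Lambda(\mathcal C). \tag{3.4}$$

The mechanism behind (3.4) is as follows. A group of $M$ vehicles can hide a displacement $2\varepsilon M$ in its range errors. Its last vehicle can therefore gain an unnoticed speed $2\rho$ for a time proportional to $M$. If that vehicle is a cut, nobody behind can make it wait, and a much shorter group behind it must adopt the higher speed or fall back. This group can hide a further $2\rho$. After $K+1$ such gains, the speed limit is exceeded.

## 4. A Cruise Controller with Optimal Spacing

Define

$$h=\frac{\mu}{K},\qquad \delta=\frac{h-2\rho}{5}>0,\qquad \gamma=\frac{A-d}{v_{\max}},\qquad w_k=\bar v+kh\quad(k=0,\dots,K). \tag{4.1}$$

Gaps are measured from a reference value $s^*$, and we write $z_i=s_i-s^*$ and $\hat z_i=\hat s_i-s^*$. The designer selects a fundamental diagram $v=G_0(z)$ on the speed range of the leader. This is any function $G_0\in C^2([-b,b])$, $b>0$, with

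$$G_0(-b)=\mu,\qquad G_0(b)=\bar v,\qquad 0<G_0'\le\gamma. \tag{4.2}$$

Set $\kappa=2(b+\varepsilon+v_{\max}/\gamma)$ and let $W$ be a positive integer multiple of $4\kappa$. Extend $G_0$ to a function $G:\mathbb R\to\mathbb R$ with Lipschitz derivative $g=G'\in[0,\gamma]$ such that, for $k=0,\dots,K-1$,

$$G(z)=v_{\max}-G(-z)=w_k+\rho+2\delta\quad\text{for } kW+\frac\kappa2\le z\le (k+1)W-\frac\kappa2. \tag{4.3}$$

For $k=K-1$ the right endpoint is replaced by $+\infty$. Such an extension exists, because each remaining interval is longer than $v_{\max}/\gamma$ and requires a positive rise smaller than $v_{\max}$. The function $G$ is a staircase outside $[-b,b]$. Its extreme values are $V_-=\rho+3\delta$ and $V_+=v_{\max}-V_-$.

For the nudging vehicles we use the fast and slow conditions of clock synchronization [12], [13]. Call the numbers in $\kappa+4\kappa\mathbb Z$ *fast levels* and those in $-\kappa+4\kappa\mathbb Z$ *slow levels*. Let

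$$\begin{aligned}\Omega_+&=\{(z,z'):\ z\ge\ell\ge z'\text{ for some fast level }\ell\},\\ \Omega_-&=\{(z,z'):\ z\le\ell\le z'\text{ for some slow level }\ell\}.\end{aligned}$$

With $f_\pm(z,z')=\gamma\big(\operatorname{dist}((z,z'),\Omega_\pm)-\varepsilon\big)^+$, define

$$H(z,z')=\max\Big\{V_+-f_+(z,z'),\ \min\{G(z),\,V_-+f_-(z,z')\}\Big\}. \tag{4.4}$$

The vehicles in $\mathcal C\cup\{n\}$ are called *look-ahead vehicles*, and their target speed is $V_i=G(\hat z_i)$. The others are called *nudging vehicles*, and their target speed is $V_i=H(\hat z_i,\hat z_{i+1})$. Every vehicle applies

$$u_i=\operatorname{sat}_A\Big(\beta(V_i-\hat v_i)+g(\hat z_i)\big(\hat v_{i-1}-G(\hat z_i)\big)\Big),\qquad \beta\ge\frac{A+\gamma(v_{\max}+\rho)}{\delta}. \tag{4.5}$$

When $V_i=G(\hat z_i)$ and the saturation is inactive, this is the feedback law (4.6) of [1] with gain $\beta$.

**Theorem 3 (Safe Operation with Optimal Spacing):** *Suppose that (2.4) and (4.2) hold. There exists $C_0>0$, depending only on the data and on $b$, with the following property. Let $n\ge1$ and $\mathcal C\subseteq[1,n-1]$, and let $W$ be a multiple of $4\kappa$ with*

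$$W\ge C_0\big(\ln 2n+\Lambda(\mathcal C)\big). \tag{4.6}$$

*Set $s^*=a+KW$. Then every run of (2.1), (4.5) with $|z_i(0)|\le b$ and $|v_i(0)-G_0(z_i(0))|\le\rho$ for all $i$ satisfies*

$$a<s_i(t)<a+2KW,\qquad 0<v_i(t)<v_{\max},\qquad |u_i(t)|\le A \tag{4.7}$$

*for all $i$ and $t\ge0$. If, in addition, all errors vanish and $v_i(0)=G_0(z_i(0))$ for all $i$, then $|z_i(t)|\le b$ and $v_i(t)=V_i(t)=G_0(z_i(t))$ for all $t\ge0$, and the saturation is inactive.*

No vehicle needs to know its index or the positions of the cuts. The platoon enters the design only through the number $W$. By the last assertion, the staircase and the nudging are dormant in nominal operation.

**Remark:** The proof allows different vehicles to read the same quantity with different errors, so (4.5) needs on-board sensors only. Since the law is static, sensor and actuator delays of total size $\tau$ act as reading errors. They are covered by Theorem 3 after $\varepsilon$ and $\rho$ are enlarged by $\tau v_{\max}$ and $\tau(A+d)$, provided that the enlarged data satisfy (2.4).

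## 5. Illustrative Examples

Theorem 1 reduces questions about mixed fleets to the evaluation of (3.1).

**Corollary 1 (Penetration of Nudging):** *Suppose that (2.4) holds.*

*(i) If $|\mathcal C|<K$, then $S(n,\mathcal C)\asymp\ln 2n$.*

*(ii) For every $n>K$ there is a set of exactly $K$ cuts with $S(n,\mathcal C)\asymp n^{1/K}$.*

*(iii) Fix $q>0$. Every set with $|\mathcal C|\ge qn$ satisfies $S(n,\mathcal C)\asymp n^{1/K}$, with constants that also depend on $q$. This includes the pure look-ahead architecture.*

*(iv) If $K\ge2$ and the cuts are the multiples of $m$ in $[1,n-1]$, then, uniformly in $m$,*

$$S(n,\mathcal C)\asymp\ln 2n+\min\big\{n^{1/K},\,(n/m)^{1/(K-1)}\big\}.$$

For a concrete case take $v_{\max}=30.1\,m/s$ and $\bar v=27\,m/s$, the speeds used in the examples of [1]. With $\rho=0.6\,m/s$, $\varepsilon=1\,m$ and $A>d=0.4\,m/s^2$, condition (2.4) holds with $K=2$.

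**Scenario 1.** At most one vehicle is a cut. The optimal gap bound has order $\ln n$.

**Scenario 2.** The only cuts are vehicles $n/2$ and $n/2+m$. Then $\Lambda=\min\{n/(2m),m\}$. The order remains $\ln n$ if the two vehicles are adjacent or $n/4$ places apart. If they are about $\sqrt n$ places apart, the order is $\sqrt n$, as if no vehicle nudged.

**Scenario 3.** One percent of the vehicles are cuts. The order is $\sqrt n$ for every arrangement of the platoon.

## 6. Proofs of Main Results

The lower bounds use motions that leave all readings unchanged, as in the shifting arguments of [11], [12].

**Lemma 1:** *Let a run be given. Let $\xi_0=0$, and let $\xi_1,\dots,\xi_n$ be $C^1$ and piecewise $C^2$ on $[0,T]$ with $\xi_i(0)=\dot\xi_i(0)=0$. If the errors*

$$e_i+\xi_i-\xi_{i-1},\qquad r_i-\dot\xi_i,\qquad d_i+\ddot\xi_i$$

*satisfy (2.2), then $s_i+\xi_{i-1}-\xi_i$ and $v_i+\dot\xi_i$ form the run with these errors on $[0,T]$.*

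**Proof:** The initial state and the readings are unchanged, and hence so are the inputs. Equations (2.1) hold by substitution. ◁

**Proof of Theorem 2:** We begin with (3.3). Let $N=\lfloor\log_Bn\rfloor$. We claim that for $k=0,\dots,N$ there are a run, a time $t_k$ and $B^{N-k}$ consecutive gaps whose mean at $t_k$ is at least $a+k\varepsilon/2$. This is clear for $k=0$, and the case $k=N$ gives (3.3).

Assume the claim for some $k<N$. Put $m=B^{N-k-1}$, $T=2m\varepsilon/\rho$ and $t_{k+1}=t_k+T$, and set all errors to zero after $t_k$. A sum of consecutive gaps changes at a rate smaller than $v_{\max}$. The mean of the $Bm$ gaps therefore falls by at most $v_{\max}T/(Bm)\le\varepsilon/2$ on $[t_k,t_{k+1}]$. Hence some gaps $s_{p+1},\dots,s_{p+m}$ have mean at least $a+(k-1)\varepsilon/2$ at $t_{k+1}$.

Apply Lemma 1 on $[0,t_{k+1}]$ with

$$\xi_i(t)=-\min\Big\{1,\frac{(i-p)^+}{m}\Big\}\zeta(t),\qquad \zeta(t)=\frac{\rho}{2T}\big((t-t_k)^+\big)^2 .$$

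This is allowed because $0\le\zeta\le m\varepsilon$, $0\le\dot\zeta\le\rho$ and $0\le\ddot\zeta\le\rho^2/(2m\varepsilon)\le d$. Each of the $m$ gaps increases by $\varepsilon$ at $t_{k+1}$, which proves the claim.

We turn to (3.4). Let $j_1<\dots<j_K$ attain $\Lambda=\Lambda(\mathcal C)\ge4$, and let $E$ denote the left side of (3.4). Put $T_k=\varepsilon M_k/\rho$ for $k=1,\dots,K$, and $T_0=\Lambda T_1$. Then

$$T_{k-1}\ge\Lambda T_k,\qquad T_k\ge\Lambda\varepsilon/\rho\ge\Lambda\rho/d\qquad(k=1,\dots,K). \tag{6.1}$$

We claim that for $k=0,\dots,K$ there are a run and an interval $I_k\subset[2\rho/d,\infty)$ of length $T_k$ on which the mean speed of vehicle $j_k$ is at least

$$\nu_k:=\bar v+k(2\rho-E/\Lambda).$$

For $k=0$ the vehicle is the leader, and the claim holds. Assume it for $k-1$. Replace the errors of all vehicles $i>j_{k-1}$, at all times, by

$$e_i=-\varepsilon,\qquad r_i=\rho,\qquad d_i=0. \tag{6.2}$$

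Vehicle $j_{k-1}$ is a cut or the leader, so its motion does not change. All gaps lie in $(0,S]$. Hence vehicle $j_k$ covers at least the distance $\nu_{k-1}T_{k-1}-M_kS$ during $I_{k-1}$.

Divide $I_{k-1}$ into intervals of length $T_k$ and a shorter remainder, during which the vehicle covers at most $v_{\max}T_k$. On one of these intervals, which we call $I_k$, its mean speed is at least

$$\nu_{k-1}-\frac{M_kS+v_{\max}T_k}{T_{k-1}}\ \ge\ \nu_{k-1}-\frac{\rho S/\varepsilon+v_{\max}}{\Lambda}.$$

Define $\zeta$ by $\zeta(0)=0$ and the following derivative. Outside $I_k$ it is zero. On $I_k$ it rises from $0$ to $2\rho$ with slope $d$, stays there, and returns to $0$ with slope $-d$ at the end of $I_k$. This is possible by (6.1), and $0\le\zeta\le2\rho T_k=2\varepsilon M_k$. In view of (6.2), Lemma 1 applies to

$$\xi_i=\min\{1,(i-j_{k-1})^+/M_k\}\,\zeta .$$

The mean speed of vehicle $j_k$ on $I_k$ increases by $2\rho-4\rho^2/(dT_k)\ge2\rho-4\rho/\Lambda$. This proves the claim for $k$.

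Finally, take the run for $k=K$ and impose (6.2) on all $i>j_K$. Vehicle $j_K+1$ exists because $j_K<n$. At some time $t^*\in I_K$ its speed is at least $\nu_K-S/T_K\ge\nu_K-E/\Lambda$. Apply Lemma 1 on $[0,t^*]$ with $\xi_i=0$ for $i\le j_K$ and

$$\xi_i(t)=\frac d2\big((t-t^*+2\rho/d)^+\big)^2\quad\text{for } i>j_K .$$

This is allowed because $\xi_i\le2\rho^2/d\le2\varepsilon$ and $0\le\dot\xi_i\le2\rho$. The speed at $t^*$ increases by $2\rho$, and it must remain below $v_{\max}$. Thus $(K+1)(2\rho-E/\Lambda)<\mu$, which gives (3.4). ◁

The proof of Theorem 3 requires five lemmas. The feedback (4.5) is bounded and locally Lipschitz, so the closed loop is well posed, and it respects the cuts. Fix a run with initial state as in Theorem 3.

**Lemma 2:** *All speeds remain in $(0,v_{\max})$. Moreover, the following hold at all times, for every vehicle $p\ge1$ and every $k=0,\dots,K-1$.*

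*(P1) Let $\ell\ge kW+\kappa$ be a fast level. If $z_p\ge\ell$, and either $p$ is a look-ahead vehicle or $z_{p+1}\le\ell$, then $v_p>w_k$.*

*(P2) If $z_p\le kW-\kappa$, and either $p$ is a look-ahead vehicle or $z_{p+1}\ge kW-\kappa$, then $v_p<w_k-\delta$.*

*(P3) If $p$ is a nudging vehicle and $z_p\le\ell\le z_{p+1}$ for a slow level $\ell$, then $v_p<h$.*

*The same statements hold after the reflection $(z,v)\mapsto(-z,v_{\max}-v)$.*

**Proof:** The sets $\Omega_+$ and $\Omega_-$ are at distance at least $2\kappa$ from each other and at least $\kappa-b$ from $[-b,b]^2$. By (4.4) and the choice of $\kappa$, the function $H$ is $\gamma$-Lipschitz with values in $[V_-,V_+]$. It equals $V_\pm$ within distance $\varepsilon$ of $\Omega_\pm$, and it equals $G(z)$ on $[-b,b]^2$.

Let $\underline V_p(t)$ and $\overline V_p(t)$ be the least and greatest values of the target speed of vehicle $p$ over all range errors allowed by (2.2). Consider the maximal time interval on which all speeds lie in $(0,v_{\max})$. There both functions are Lipschitz with constant $\gamma v_{\max}=A-d$.

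If $v_p>\overline V_p+\rho+\delta$, then $V_p-\hat v_p<-\delta$. The choice of $\beta$ gives $u_p=-A$, so $v_p-\overline V_p$ is non-increasing as long as this inequality holds. The same argument applies from below. In view of the initial condition,

$$\underline V_p-\rho-\delta\le v_p\le\overline V_p+\rho+\delta. \tag{6.3}$$

In particular $2\delta\le v_p\le v_{\max}-2\delta$, so the maximal interval is $[0,\infty)$.

Recall that $h=2\rho+5\delta\le\mu<w_0$ and $\varepsilon\le\kappa/2$. For a nudging vehicle, (6.3) gives $v_p\ge w_{K-1}+\delta$ on $\Omega_+$ and $v_p\le h-\delta$ on $\Omega_-$. Since $kW-\kappa$ is a slow level, (P1), (P2) and (P3) follow for such a vehicle.

For a look-ahead vehicle, (4.3) and (6.3) give $v_p\ge w_k+\delta$ in the situation of (P1). In the situation of (P2) they give $v_p\le w_k-2\delta$ if $k\ge1$, and $v_p\le\mu-\delta$ if $k=0$. The reflected statements follow in the same way from (4.3) and $\Omega_-=-\Omega_+$. ◁

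From now on we use only Lemma 2, (2.3) and the inequalities $|z_i(0)|\le\kappa$. These are invariant under the reflection, so every estimate below has a reflected counterpart.

Introduce positions by $x_0(t)=\int_0^tv_0$ and $x_i=x_{i-1}-z_i$. They are of class $C^1$, with $\dot x_i=v_i>0$. For $k=0,\dots,K-1$ define

$$R_k(i)=\sup_{0\le t'\le t}\big[x_i(t)-x_i(t')-w_k(t-t')\big].$$

This is the largest distance that vehicle $i$ ever gains on an observer moving with speed $w_k$. It is non-increasing in $k$, and $R_k(0)=0$.

**Lemma 3:** *Fix $i\ge0$ and $k$, and set $Y_q(t)=x_q(t)-w_kt+(kW+\kappa)(q-i)$ for $q\ge i$. Then*

$$Y_q(t)\ge\min_{0\le t'\le t}Y_i(t'). \tag{6.4}$$

*Consequently,*

$$x_i(t)-x_q(t)\le(kW+\kappa)(q-i)+R_k(i), \tag{6.5}$$

$$|x_q(t)-x_0(t)|\le\kappa q,\qquad R_k(q)\le2\kappa q. \tag{6.6}$$

**Proof:** Let $(p,t')$ minimize $Y$ over $[i,n]\times[0,t]$. If $p>i$, comparison with the neighboring indices shows that (P1) applies with $\ell=kW+\kappa$. Hence $\dot Y_p(t')>0$, which forces $t'=0$. But $Y_p(0)$ is non-decreasing in $p$. The minimum is therefore attained at the index $i$, which proves (6.4) and (6.5).

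Inequality (6.5) with $i=k=0$ and its reflection give the first estimate in (6.6). The second follows from the first, since $v_0\le w_k$. ◁

The next lemma shows that a nudging group spreads a stretch over its whole length before its last gap becomes large. Its basic step is the "wait up and catch up" argument of clock synchronization (see [12], [13], [14]). We localize that argument in order to obtain the factor $1/m$ in (6.8).

**Lemma 4:** *There exists $C_1>0$, depending only on the data and on $b$, with the following property. If $i<j$ are consecutive elements of $\mathcal C\cup\{0,n\}$ and $m=j-i$, then for all $k$ and $t$,*

$$z_q(t)\le kW+C_1\big(\ln2n+R_k(i)\big)\qquad(i<q\le j), \tag{6.7}$$

$$z_j(t)\le kW+C_1\big(\ln2n+R_k(i)/m\big). \tag{6.8}$$

**Proof:** Put $R=R_k(i)$, $\ell_0=kW+\kappa$ and $\vartheta=h/\bar v<1$. For $0\le\theta\le m$ define

$$P(\ell,\theta)=\sup\{x_p(t)-x_q(t)-\ell(q-p):\ t\ge0,\ i\le p\le q\le j,\ q\ge i+\theta\}.$$

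This quantity is non-increasing in both arguments, and $P(\ell_0,0)\le2\kappa n$ by (6.6).

Let $\ell\ge\ell_0$ be a fast level, let $\ell'>\ell$ be a slow level, and let $Q>0$ satisfy $P(\ell,\theta)\le Q$. We claim that

$$P(\ell',0)\le R+\vartheta Q\qquad\text{if }\theta=0, \tag{6.9}$$

$$P(\ell',\theta')\le\vartheta Q\qquad\text{if }\theta':=\theta+\frac{Q}{\ell'-\ell}\le m. \tag{6.10}$$

Fix $t_1\ge0$ and $q\in[i,j]$, and let $t_0=(t_1-Q/\bar v)^+$. Let $(p,t')$ maximize $x_p(t)-\ell'(q-p)-ht$ over $[i,q]\times[t_0,t_1]$. If $i<p<q$, then $z_p\le\ell'\le z_{p+1}$ at time $t'$, and (P3) forces $t'=t_0$. Since $h(t_1-t')\le\vartheta Q$, maximality gives

$$\max_{i\le p'\le q}\big[x_{p'}(t_1)-x_q(t_1)-\ell'(q-p')\big]\le X+\vartheta Q, \tag{6.11}$$

where $X=x_p(t')-x_q(t_1)-\ell'(q-p)$. As $x_q$ is increasing,

$$X\le x_p(t')-x_q(t')-\ell'(q-p). \tag{6.12}$$

Thus $X\le0$ if $p=q$ or $t'=0$. If $p=i$, then $X\le R$ by (6.5).

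In the remaining case, $t'=t_0=t_1-Q/\bar v$. We show that $X\le0$ provided that $p\ge i+\theta$. Minimize

$$\phi_{q'}(t)=x_{q'}(t)+\ell(q'-p)+\bar v(t_1-t)$$

over $(q',t)\in[p,j]\times[t_0,t_1]$. By (P1) with $k=0$, a minimizer has $q'=p$ or $t=t_0$. If $q'=p$, the value is at least $x_p(t_0)$ because $x_p$ is increasing. If $t=t_0$, it is at least $x_p(t_0)-Q+\bar v(t_1-t_0)=x_p(t_0)$. Therefore $x_q(t_1)+\ell(q-p)\ge x_p(t_0)$, and $X\le0$.

For $\theta=0$ we have shown that $X\le R$ in all cases, which proves (6.9). For (6.10), suppose that $q\ge i+\theta'$ and $X>0$. Then (6.12) gives $(\ell'-\ell)(q-p)<Q$, so $p>i+\theta$. In particular $p\ne i$, and each of the other cases gives $X\le0$. This contradiction proves (6.10).

Let $N$ be the least integer with $\vartheta^N\le1/(2n)$, so that $N=O(\ln 2n)$. Apply (6.9) $N$ times, each time with $\ell'=\ell+2\kappa$ and then passing to the fast level $\ell+4\kappa$. We obtain

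$$P(\ell_0+4\kappa N,0)\le Q_0:=\kappa+\frac{R}{1-\vartheta}.$$

Taking $p=q-1$ in the definition of $P$ gives (6.7).

Starting from this level and from $\theta=0$, apply (6.10) $N$ times. At step $r=0,\dots,N-1$ take $Q=\vartheta^rQ_0$, let $\ell'$ be the least slow level with

$$\ell'-\ell\ge\Delta_r:=\frac{\vartheta^{r/2}Q_0}{m(1-\sqrt\vartheta)},$$

and then pass to the fast level $\ell'+2\kappa$. The parameter $\theta$ increases by at most $m(1-\sqrt\vartheta)\vartheta^{r/2}$, so it stays below $m$. The level increases by at most $\Delta_r+6\kappa$. The pair $(p,q)=(j-1,j)$ now gives

$$z_j\le\ell_0+10\kappa N+\frac{Q_0}{m(1-\sqrt\vartheta)^2}+\frac{Q_0}{2n}.$$

Since $m\le n$, this proves (6.8). ◁

Next we trace a period of high speed backwards through an arbitrary mixture of vehicles. The reasoning is similar to lap-number arguments for parabolic equations [15].

**Lemma 5:** *Let $j$ be a look-ahead vehicle, let $0\le i<j$ and put $m=j-i$. Then*

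$$R_k(j)\le R_k(i)+2\kappa m. \tag{6.13}$$

*If $k\ge1$ and $R_k(j)>2\kappa m$, then*

$$mW\le2\Big(1+\frac{v_{\max}}{\delta}\Big)R_{k-1}(i). \tag{6.14}$$

**Proof:** We may assume that $R_k(j)>2\kappa m$. For $p\in[i,j]$ let $Y_p$ be as in Lemma 3, and put

$$y_p(t)=x_p(t)-w_kt+(kW-\kappa)(p-i)=Y_p(t)-2\kappa(p-i).$$

Take any $\sigma<\tau$ with $r:=y_j(\tau)-y_j(\sigma)>2\kappa m$. At a time $t\le\tau$, call an index $p$ *high* if $y_p(t)\ge y_j(\tau)+\delta(\tau-t)$, and *low* if $Y_p(t)\le Y_j(\sigma)$.

Since $y_p\le Y_p$ and $Y_j(\sigma)<y_j(\tau)$, no index is both high and low. At time $0$ no high index precedes a low one, because $Y_p(0)$ is non-decreasing in $p$.

Call a time $t$ *marked* if one of the following holds:

* $t\in[\sigma,\tau]$ and some index is high;
* $t\in[0,\sigma]$ and some high index precedes some low index.

At $t=\sigma$ the first condition implies the second, since $j$ is then low. The marked times form a closed set that contains $\tau$ and does not contain $0$. Let $\tau'>0$ be its least element. We show that $i$ is high at $\tau'$.

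Suppose first that $\tau'>\sigma$. Let $p$ maximize $y(\tau')$ over $[i,j]$; then $p$ is high. If $p>i$, then (P2) gives $\dot y_p(\tau')<-\delta$. Hence $p$ is also high slightly before $\tau'$, contrary to minimality.

Suppose next that $\tau'\le\sigma$. Take a high index $p$ and a low index $q>p$. Replace $p$ by a maximizer of $y(\tau')$ over $[i,q]$; it is high and hence smaller than $q$. Then replace $q$ by a minimizer of $Y(\tau')$ over $[p,j]$; it is low and hence larger than $p$. By (P1), $\dot Y_q(\tau')>0$, so $q$ is low slightly before $\tau'$. If $p>i$, then (P2) shows as before that $p$ is high slightly before $\tau'$. This again contradicts minimality.

With $T=\tau-\tau'$ we have proved that

$$y_i(\tau')\ge y_j(\tau)+\delta T. \tag{6.15}$$

In both cases some index is low at a time not later than $\tau'$. By (6.4) there exists $\sigma'\le\tau'$ with $y_i(\sigma')=Y_i(\sigma')\le Y_j(\sigma)=y_j(\sigma)+2\kappa m$. Subtracting this from (6.15) gives

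$$R_k(i)\ge r-2\kappa m+\delta T. \tag{6.16}$$

Letting $r$ tend to $R_k(j)$ proves (6.13).

Now let $k\ge1$. From (6.16) we get $\delta T\le R_k(i)\le R_{k-1}(i)$. Since $\dot y_j\ge-v_{\max}$, inequality (6.15) implies $y_i(\tau')-y_j(\tau')\ge-v_{\max}T$. Together with (6.5) for $k-1$, this yields

$$m(kW-\kappa)-v_{\max}T\le x_i(\tau')-x_j(\tau')\le m\big((k-1)W+\kappa\big)+R_{k-1}(i).$$

As $W-2\kappa\ge W/2$, estimate (6.14) follows. ◁

The last lemma reverses the construction in the proof of Theorem 2. A gain at one speed requires a much larger gain at the next lower speed, at an earlier cut.

**Lemma 6:** *There exists $C_2>0$, depending only on the data and on $b$, with the following property. Suppose that $W\ge2C_1\ln2n$, $1\le k\le K-1$, $j\in\mathcal C$ and $R_k(j)>0$. Then there is a cut $i<j$ with*

$$R_k(j)\le2\kappa(j-i),\qquad W(j-i)\le C_2R_{k-1}(i). \tag{6.17}$$

**Proof:** Let $i'\le j$ be the least element of $\mathcal C\cup\{0\}$ with $2\kappa(j-i')<R_k(j)$. By (6.6), $i'\ne0$. Let $i$ be the preceding element of $\mathcal C\cup\{0\}$, and put $R=R_{k-1}(i)$. The first inequality in (6.17) holds by construction.

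By (6.13), or trivially if $i'=j$, we have $R_k(i')>0$. Hence $v_{i'}>w_k$ at some time, and (P2) shows that $z_{i'}>kW-\kappa$ at that time. Estimate (6.8) for $k-1$ gives $W-\kappa<W/2+C_1R/(i'-i)$. Since $\kappa\le W/4$,

$$W(i'-i)\le4C_1R. \tag{6.18}$$

In particular $R>0$, so $i\ne0$. From (6.13) and (6.18) we obtain

$$R_{k-1}(i')\le R+2\kappa(i'-i)\le(1+2C_1)R.$$

If $i'<j$, then (6.14) for the pair $i',j$ gives

$$W(j-i')\le2(1+v_{\max}/\delta)(1+2C_1)R.$$

This also holds when $i'=j$. Adding (6.18) proves the second inequality in (6.17). ◁

**Proof of Theorem 3:** Put $\lambda=\Lambda(\mathcal C)+1$. Choose $C_0$ so large that (4.6) implies

$$W\ge2C_1\ln2n,\qquad W\ge2\kappa C_2\lambda,\qquad W>C_1(\ln2n+2\kappa\lambda). \tag{6.19}$$

We claim that $R_{K-1}(j)<2\kappa\lambda$ for every cut $j$. Otherwise there is a cut $j_K$ for which, with $M_{K+1}=1$, the inequality

$$R_{k-1}(j_k)\ge2\kappa\lambda M_{k+1} \tag{6.20}$$

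holds for $k=K$. Whenever (6.20) holds for some $k\ge2$, Lemma 6 provides a cut $j_{k-1}<j_k$ such that $M_k=j_k-j_{k-1}$ satisfies

$$M_k\ge\lambda M_{k+1},\qquad R_{k-2}(j_{k-1})\ge WM_k/C_2\ge2\kappa\lambda M_k.$$

Thus (6.20) holds for $k-1$. When $k=1$ is reached, (6.6) gives $M_1=j_1\ge\lambda M_2$. We have found $K$ cuts for which all ratios in (3.1) are at least $\lambda>\Lambda(\mathcal C)$. This contradiction proves the claim.

Every vehicle $q$ satisfies $i<q\le j$ for two consecutive elements $i,j$ of $\mathcal C\cup\{0,n\}$. The claim, the identity $R_{K-1}(0)=0$, estimate (6.7) with $k=K-1$, and (6.19) give $z_q<KW$. By reflection, $z_q>-KW$. Together with Lemma 2 and the saturation in (4.5), this proves (4.7).

For the last assertion, consider the system $\dot z_i=v_{i-1}-G(z_i)$, $v_i=G(z_i)$. By (2.3), (4.2) and induction on $i$, it leaves $[-b,b]^n$ invariant. Along its solutions we have $V_i=v_i$ and $\dot v_i=g(z_i)(v_{i-1}-v_i)$, with $|\dot v_i|\le\gamma v_{\max}<A$. These solutions therefore satisfy (2.1), (4.5) with zero errors, and the assertion follows from uniqueness. ◁

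**Proof of Theorem 1:** Every achievable bound $S$ exceeds $a$. Hence (3.3) bounds $S$ from below by a constant multiple of $\ln2n$. Likewise, (3.4) bounds it by a constant multiple of $\Lambda(\mathcal C)$, the case $\Lambda(\mathcal C)<4$ being trivial. For the upper bound, apply Theorem 3 with $b=v_{\max}/\gamma$, an affine $G_0$ and the least admissible $W$. ◁

**Proof of Corollary 1:** Part (i) is immediate. The upper bounds in (ii) and (iii) follow from $\Lambda\le n^{1/K}$. For the lower bound in (ii), take $M_k=\lambda^{K+1-k}$ with $\lambda=\lfloor((n-1)/K)^{1/K}\rfloor$.

For (iii), put $\theta=q/(4K)$ and $L_k=n^{(K+1-k)/K}$. We may assume that $\theta n^{1/K}\ge1$, since otherwise $n$ is bounded. Starting from $\mathcal C_K=\mathcal C$, define $\mathcal C_{k-1}$ for $k=K,\dots,2$ as follows. Cover the real interval $[0,n)$ by at most $2n/L_k$ disjoint intervals of length $L_k$. In each of them, delete from $\mathcal C_k$ all elements at distance less than $\theta L_k$ from the largest one.

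At most $4\theta n$ elements are deleted at each step. Every $j\in\mathcal C_{k-1}$ has a partner $j'\in\mathcal C_k$ with $\theta L_k\le j'-j\le L_k$. Since $|\mathcal C_1|\ge4\theta n$, there exists $j_1\in\mathcal C_1$ with $j_1\ge\theta L_1$. Following the partners gives $\theta L_k\le M_k\le L_k$ for $k=1,\dots,K$. Therefore $\Lambda\ge\theta n^{1/K}$.

For (iv), let $\lambda^*$ denote the minimum in the statement. Since $M_K\ge m$, we have $\Lambda^{K-1}m\le n$, and so $\Lambda\le\lambda^*$. Conversely, let $\lambda=\lfloor\lambda^*/(4K)\rfloor$. If $\lambda=0$, then $\lambda^*$ is absorbed by the logarithmic term. Otherwise the numbers $M_k=\lambda^{K-k}m\lceil\lambda/m\rceil$ are multiples of $m$ with sum at most $n/2$, and they show that $\Lambda\ge\lambda$. ◁

## 7. Concluding Remarks

Under bounded worst-case errors and assumption (2.4), the best bound on the gaps of a safe platoon is determined, up to constants, by its length and by the places where backward information stops. Nudging can replace polynomial growth by logarithmic growth. This advantage survives any $K-1$ interruptions, can be destroyed by $K$ of them, and is always lost when they make up a fixed fraction of the platoon.

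The results describe orders of growth of the largest gap. The constants in Theorem 3 are large and have not been optimized. We have not treated integer values of $\mu/(2\rho)$, full stops, random errors or the ring-road.
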